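\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{Q}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of One Measure per Input in Feedback Synthesis via Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Occupation measure relaxations for polynomial control-affine systems with $m$ box-constrained inputs can be kept small by giving each input its own signed measure. We ask how much relaxation order this costs. We show that any order-$r$ certificate that treats the inputs jointly can be converted, with additive error $\delta$, to a per-input certificate of order $O(r(m+\log\Gamma)\sqrt\Gamma)$, in every state dimension. Here $\Gamma=\max\{4,BT/\delta\}$, where $T$ is the horizon and $B$ is a certified bound on the certificate's rate of decrease along the drift. Relative to the relaxation with one measure per vertex of the input box, the factor $m\sqrt\Gamma$ is necessary in the worst case. For each $\gamma\in(0,1)$ and all large $m$, we also construct a system with $O(m)$ states and inputs whose backwards reachable set is proved empty by a Henrion--Korda program of polynomial size. On this system, the per-input program excludes no state until its matrices have $2^{m^{1-\gamma}}$ rows.
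\end{abstract}

\section{Introduction}

Legged robots, manipulators and multirotors have many actuators, each of which saturates. The states that such a machine can steer to a target form its backwards reachable set (BRS). For polynomial dynamics, occupation measures give hierarchies of semidefinite programs (SDPs) that approximate the BRS from outside. The size of these SDPs depends heavily on how the inputs are represented.

Henrion and Korda \cite{HK} treat the $m$ inputs as additional variables. The modal measures of Claeys, Daafouz and Henrion \cite{CDH}, applied to the vertices of an input box, avoid these variables but require $2^m$ measures. Majumdar, Vasudevan, Tobenkin and Tedrake \cite{MVTT} assign one signed measure to each input, an idea also adopted in \cite{KHJ}. At a fixed order their SDP grows only linearly with $m$, and it yields a feedback law. We call these three formulations \emph{lifted}, \emph{vertex} and \emph{split}.

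The three agree in infinite dimensions. However, the equivalence proof in \cite[Theorem 2]{MVTT} uses multipliers that are absolute values, and these are not available to an SDP of finite order. This leaves a basic question: \emph{how much higher must the order of the split formulation be to match the other two?}

\subsection{Our Contributions}

First, in Section \ref{sec:formulation}, we relate the question to a static problem, which is to majorize several absolute values by polynomials that share one budget. Under mild geometric conditions, an obstruction to the static problem produces a system whose BRS is empty but whose split relaxation returns the entire state constraint set.

Second, in Section \ref{sec:upper}, we convert any lifted or vertex certificate into a split one, up to an additive error (Theorem \ref{thm:convert}). The order is multiplied by $O((m+\log\Gamma)\sqrt\Gamma)$, where $\Gamma$ measures the certificate's decrease along the drift relative to that error. The implied constant is absolute.

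Third, in Section \ref{sec:examples}, we give two families of examples. The first consists of bilinear systems with at least five inputs, on polytopes with exponentially many facets. It shows that the factor $m\sqrt\Gamma$ is necessary for vertex certificates (Theorem \ref{thm:sharp}). The second has descriptions of polynomial size and degree depending only on a parameter $\gamma\in(0,1)$. For large $m$ it shows that a factor $m^{1-\gamma}$ is necessary even for lifted certificates (Theorem \ref{thm:sep}). Eliminating the input variables can therefore turn an SDP of polynomial size into one of nearly exponential size.

\subsection{Relationship to Matrix Cube and Degree Bound Techniques}

The split constraints have the form of Ben-Tal and Nemirovski's relaxation of the matrix cube problem \cite{BTN}. Their analysis bounds the loss when the majorants are quadratic forms. Chen and Lall \cite{CL} bound the degree, in the cube variables, of certificates of the lifted kind for that problem. In robust optimization the majorants are known as decision rules \cite{GdH,BIP}. Li \cite{Li} shows that a single nonnegative form needs degree linear in the dimension to approximate the $\ell_1$ norm within a constant factor. In our static problem the sum of the majorants need not track that norm, and the obstruction comes from the individual summands. We know of no earlier bounds comparing the orders of the three hierarchies.

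Convergence rates for occupation measure hierarchies are usually derived from effective Positivstellens\"atze \cite{STL}, which bound the degree of a certificate for a given positive polynomial (see \cite{Blom} for recent results). Our lower bounds persist when sums of squares are replaced by pointwise nonnegativity, so no stronger positivity certificate can remove them.

Several of our tools are borrowed. Squared polynomial kernels follow Fang and Fawzi \cite{FF}, and Lemma \ref{lem:box} is the Chebyshev coefficient argument used in \cite{GKV}. Our kernel is modeled on Jordan's quantum gradient algorithm \cite{Jordan}, which reads all coordinates from one Fourier transform. The use of product measures to exploit the kink of $|s|$ is familiar from lower bounds for estimating $\ell_1$ norms \cite{CaiLow}.

\section{Problem Formulation}\label{sec:formulation}

This section defines the three hierarchies and reduces lower bounds for the split hierarchy to a static problem.

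\subsection{Notation}

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\lambda$ is Lebesgue measure. For a list $h$ of polynomials, $Q_d(h)$ is the set of sums $\sigma_0+\sum_i\sigma_ih_i$ in which each $\sigma_i$ is a sum of squares (SOS) and each term has degree at most $d$.\footnote{In \cite{MVTT} the degrees of the sum and of the multipliers are bounded instead. Our proofs apply to either convention.} Multiplication by an SOS of degree $d'$ maps $Q_d(h)$ into $Q_{d+d'}(h)$. Since $Q_d(h)$ is a finite dimensional convex cone, it contains the integral of any integrable function with values in it. We use the identities
\begin{equation}\label{eq:id}
1\pm p=\tfrac12(1\pm p)^2+\tfrac12(1-p^2),\qquad 1-(pq)^2=(1-p^2)+p^2(1-q^2).
\end{equation}

We also use the following classical facts \cite{BE}. If a univariate $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then
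\begin{itemize}
\item $|P^{(l)}|\le d^{2l}/(2l-1)!!$ on $[-1,1]$ (the Markov inequalities);
\item $|P^{(l)}|\le C_l\,d^l$ on $[-\frac12,\frac12]$, with $C_l$ depending only on $l$ (Bernstein);
\item $|P(s)|\le(|s|+\sqrt{s^2-1})^d$ for $|s|\ge1$ (Chebyshev).
\end{itemize}
A univariate polynomial of degree $d$ is SOS if it is nonnegative on $\R$, and lies in $Q_{d+1}(y,2-y)$ if it is nonnegative on $[0,2]$. The Chebyshev polynomials are written $\mathsf T_d$.

\subsection{Problem Statement}

Let $\dot x=f(t,x)+g(t,x)u$, with $f,g$ polynomial and $u\in[-1,1]^m$. Let $X=\{h_X\ge0\}$ and $X_T=\{h_T\ge0\}$ be compact sets given by lists of polynomials. The BRS $\mathcal X^*$ consists of the initial states from which some input keeps the trajectory in $X$ on $[0,T]$ and ends it in $X_T$. Write
\[
\Lf v=\partial_tv+\nabla_xv\cdot f,\qquad \Lg v=(\nabla_xv)^{\top}g,\qquad Q_{2k}=Q_{2k}\big(t(T-t),h_X\big).
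\]
At order $k$, each hierarchy minimizes $\int_Xw\,d\lambda$ over polynomials $v(t,x)$ and $w(x)$ of degree at most $2k$, subject to
\begin{equation}\label{eq:common}
w\in Q_{2k}(h_X),\qquad w-v(0,\cdot)-1\in Q_{2k}(h_X),\qquad v(T,\cdot)\in Q_{2k}(h_T).
\end{equation}
The split, lifted and vertex programs add, respectively, the constraints
\begin{align}
&-\Lf v-\textstyle\sum_jp_j\in Q_{2k},\quad p_j\pm[\Lg v]_j\in Q_{2k}\quad\text{for some }p_1,\dots,p_m,\tag{$D_k$}\\
&-\Lf v-(\Lg v)u\in Q_{2k}\big(t(T-t),h_X,1-u_1^2,\dots,1-u_m^2\big),\tag{$H_k$}\\
&-\Lf v-(\Lg v)s\in Q_{2k}\quad\text{for all }s\in\{\pm1\}^m.\tag{$V_k$}
\end{align}
In each case feasibility implies $\mathcal X^*\subset\{w\ge1\}$. The uninformative choice $v=0$, $w=1$ is always feasible. The program $D_k$ is the dual of the moment program from which \cite{MVTT} extracts a controller.

\begin{remark}\label{rem:order}
A pair $(v,w)$ feasible for $D_k$ or $H_k$ is feasible for $V_k$: add the constraints in the first case, and set $u=s$ in the second. If $m=1$, the choice $p_1=-\Lf v$ shows that $D_k$ and $V_k$ are equivalent.
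\end{remark}

\subsection{Lower Bounds via Splittings}

Let $a=(a_1,\dots,a_m)$ and $b$ be polynomials with $\|a\|_1\le b$ on a compact basic semialgebraic set $K$. An \emph{$\eps$-splitting of degree $d$} is a list of polynomials $p_1,\dots,p_m$ of degree at most $d$ such that
\[
p_j\ge|a_j|\quad\text{for all }j,\qquad \textstyle\sum_jp_j\le b+\eps\qquad\text{on }K.
\]
To these data we attach the system
\begin{equation}\label{eq:hover}
\dot x=Mu',\qquad \dot y=-1+\beta\big(u\cdot a(x)-b(x)\big),\qquad X=X_T=K\times[0,1],\qquad T=2.
\end{equation}
Every component of $u$ and $u'$ lies in $[-1,1]$, and $[0,1]$ is described by $y(1-y)\ge0$. One may think of $y$ as an altitude and of $x$ as a posture that can be changed quickly. No posture provides enough lift, since $\dot y\le-1$ on $X$. Hence $\mathcal X^*=\emptyset$.

The pair $v_0=y+t-2$, $w_0=0$ satisfies \eqref{eq:common} with $k=1$, because $y=y^2+y(1-y)$ and $1-y=(1-y)^2+y(1-y)$. Moreover,
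\begin{equation}\label{eq:v0}
-\Lf v_0-(\Lg v_0)(u,u')=\beta\,(b-u\cdot a).
\end{equation}
Thus a lifted or vertex certificate for $b-u\cdot a\ge0$ proves that the BRS is empty. The next theorem shows that the split program needs a splitting, whichever $v$ it uses.

\begin{theorem}\label{thm:embed}
Suppose that $K$ has nonempty interior, and that any two of its points are joined in $K$ by a polygonal path of $\ell_\infty$-length at most $4$. Suppose that there is no $\eps$-splitting of degree $2k$. In \eqref{eq:hover} take
\[
\beta=2/\eps,\qquad M\ge256k^2(1+4A^2),\qquad\text{where }A=1+\beta\max_Kb.
\]
Then every optimal solution of $D_1,\dots,D_k$ has $w\equiv1$. This remains true if the SOS constraints are weakened to pointwise inequalities between polynomials of the same degrees.
\end{theorem}

\begin{proof}
Take a feasible point of order at most $k$ with $\int_Xw\,d\lambda\le\lambda(X)$. Let $p_j$ be the multiplier of $u_j$. Integrating over $(t,y)\in[0,2]\times[0,1]$, define the following functions of $x$:
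\[
Y=\iint\partial_yv,\qquad Z=\iint\partial_tv,\qquad G=\iint\|\nabla_xv\|_1,\qquad P_j=\iint p_j.
\]
The constraints give, on $K$,
\begin{equation}\label{eq:static}
P_j\ge\beta|a_jY|,\qquad Z+\textstyle\sum_jP_j+MG\le(1+\beta b)Y.
\end{equation}
They also give $\int_KZ\ge-\int_Xv(0,\cdot)\ge\lambda(X)-\int_Xw\ge0$.

Let $G$ attain its maximum $G^*$ on $K$ at $x^*$, and put $Y^*=Y(x^*)$. For $x,x'\in K$, the path assumption yields
\[
\iint|v(t,x,y)-v(t,x',y)|\le4G^*.
\]
By Markov's inequality, a polynomial $P$ of degree at most $2k$ on an interval of length at least one has $|P|\ge\frac12\max|P|$ on a subinterval of length $1/(16k^2)$. Hence $\max|P|\le32k^2\int|P|$. Apply this to the difference above at $y=0,1$ and at $t=0,2$. It follows that $Y$ and $Z$ each oscillate by at most $\kappa G^*$ on $K$, where $\kappa=256k^2$. In particular $Z\ge-\kappa G^*$, and \eqref{eq:static} at $x^*$ gives
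\begin{equation}\label{eq:G}
(M-\kappa)G^*\le(1+\beta b(x^*))Y^*.
\end{equation}

Suppose that $Y^*>0$. Then $\kappa G^*\le\theta Y^*$ with $\theta=1/(4A)$, so $|Y-Y^*|\le\theta Y^*$ and $Z\ge-\theta Y^*$. By \eqref{eq:static}, the polynomials $\tilde p_j=P_j/(\beta(1-\theta)Y^*)$ satisfy $\tilde p_j\ge|a_j|$ and
\[
\beta\sum_j\tilde p_j\le\frac{(1+\beta b)(1+\theta)+\theta}{1-\theta}\le1+\beta b+\frac{3A\theta}{1-\theta}\le\beta b+2.
\]
This is an $\eps$-splitting of degree $2k$, a contradiction.

Therefore $Y^*\le0$, and \eqref{eq:G} forces $G^*=Y^*=0$. So $v$ does not depend on $x$, $Y=0$, and $Z$ is a nonnegative constant. Now \eqref{eq:static} gives $Z=P_j=0$, and hence $a_j\partial_yv=0$ for all $j$. Some $a_j$ is nonzero, as otherwise a splitting would exist. Thus $v$ depends on $t$ alone, and $Z=0$ gives $v(0)=v(T)\ge0$. It follows that $w\ge1$ on $X$, and so $w\equiv1$.
\end{proof}

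\section{Converting Certificates}\label{sec:upper}

In this section $a_1,\dots,a_m,b$ are indeterminates. We construct a splitting, together with SOS certificates, on the cone
\[
K_m=\{(a,b):\|a\|_1\le b\le1\}.
\]
Substitution then transfers it to every control system. Write
\[
\M_d=Q_d\big(1-b,\ (b-s\cdot a)_{s\in\{\pm1\}^m}\big).
\]

\subsection{Certified Bounds}

For $\xi\in[-1,1]^m$, the form $\ell=b-\xi\cdot a$ is a convex combination of generators, and $2-\ell=2(1-b)+(b+\xi\cdot a)$. Thus $\ell$ and $2-\ell$ lie in $\M_1$. So do $1\pm a_j=(1-b)+(b\pm a_j)$. For any $\ell$ with $\ell,2-\ell\in\M_1$,
\begin{equation}\label{eq:uni}
P\ge0\text{ on }[0,2],\quad\deg P\le d\quad\Longrightarrow\quad P(\ell)\in\M_{d+1}.
\end{equation}

\begin{lemma}\label{lem:box}
Let $1\pm y_i\in\M_1$ for $i=1,2,3$. If $G$ is a polynomial of degree at most $d$ with $|G|\le\eta$ on $[-1,1]^3$, then $8(d+1)^3\eta\pm G(y_1,y_2,y_3)\in\M_{2d+1}$.
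\end{lemma}

\begin{proof}
Expand $G$ in the products $\mathsf T_\alpha=\prod_i\mathsf T_{\alpha_i}(y_i)$ with $|\alpha|\le d$. There are at most $(d+1)^3$ coefficients, each at most $8\eta$ in absolute value. By \eqref{eq:uni}, $1-\mathsf T_l(y_i)^2\in\M_{2l+1}$. Then \eqref{eq:id} gives $1\pm\mathsf T_\alpha\in\M_{2d+1}$.
\end{proof}

\begin{lemma}\label{lem:cut}
For $0<\rho\le\frac14$ and an integer $\nu\ge1$, there is a polynomial $\chi$ of degree at most $\nu/\sqrt\rho$ such that, for $0<y\le2$,
\[
0\le\chi(y)\le1,\qquad1-\chi(y)\le\Big(\frac y{2\rho}\Big)^\nu,\qquad\chi(y)\le\Big(\frac{32\rho}y\Big)^\nu.
\]
For $\rho=\frac14$ we may take $\chi\equiv1$.
\end{lemma}

\begin{proof}
Let $q=\lceil1/(2\sqrt\rho)\rceil$. The normalized Fej\'er kernel
\[
F(1-\cos\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^2
\]
defines a polynomial $F$ of degree $q-1$, with $F(0)=1$ and $0\le F\le1$ on $[0,2]$. We have $F(y)\le2/(q^2y)\le8\rho/y$. Markov's inequality for $F-\frac12$ gives $1-F(y)\le(q-1)^2y/2\le y/(8\rho)$. Set
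\[
\chi=\sum_{l\ge\nu}\binom{2\nu}lF^l(1-F)^{2\nu-l}.
\]
The union bound for binomial tails gives $\chi\le(4F)^\nu$ and $1-\chi\le(4(1-F))^\nu$.
\end{proof}

\subsection{A Localized Kernel}

A \emph{partial sign vector} is an $s\in\{-1,0,1\}^m$. Its \emph{undecided set} is $J=\{j:s_j=0\}$, and its \emph{remaining budget} is $L=b-s\cdot a$. The next lemma provides an SOS kernel that locates all undecided coordinates to within about $1/N$, on the region where $L$ is at most about $\rho$.

\begin{lemma}\label{lem:kernel}
Let $J\neq\emptyset$, $N\ge1$ and $\nu\ge200\rho N+2$, and take $\chi$ from Lemma \ref{lem:cut}. There are $d\le C\nu/\sqrt\rho$ and SOS polynomials $W_z(a,b)$, $z\in\R^J$, of degree at most $d$ and with coefficients that are Schwartz functions of $z$, with the following property. If $W=\int W_z\,dz$ and $\eta\ge Cd^32^{-\nu}$, then for all $j\in J$,
\begin{align}
\eta\pm\big(W-\chi(L)^2\big)\ell&\in\M_d\qquad\text{for }\ell\in\{1,L,a_j\},\label{eq:mass}\\
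C_0N^{-4}+\eta-\int(a_j-z_j)^4W_z\,dz&\in\M_d.\label{eq:fourth}
\end{align}
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix a real smooth $\psi$ supported in $(-1,1)$ with $\int\psi^2=1$, and put $C_0=\int(\psi'')^2$. For $\xi\in[-1,1]^J$ write $\xi\cdot a=\sum_{j\in J}\xi_ja_j$ and $\Psi(\xi)=\prod_{j\in J}\psi(\xi_j)$. Let $E(\omega)=\sum_{l<\nu}(\mathrm i\omega)^l/l!$, and define
\[
W_z=\Big(\frac N{2\pi}\Big)^{|J|}\chi(L)^2\,\Big|\int\Psi(\xi)E(N\xi\cdot a)\,e^{-\mathrm iN\xi\cdot z}\,d\xi\Big|^2.
\]
This is a sum of two squares of real polynomials.

Put $\omega=N\xi\cdot a$ and $\Delta=d/d\omega-\mathrm i$. The Fourier transform above turns $\partial_{\xi_j}-\mathrm iNa_j$ into multiplication by $\mathrm iN(z_j-a_j)$. Plancherel's theorem therefore gives the polynomial identities
\begin{align}
W&=\int\Psi(\xi)^2\chi(L)^2|E(\omega)|^2\,d\xi,\label{eq:pl1}\\
N^4\int(a_j-z_j)^4W_z\,dz&=\int_{[-1,1]^J}\prod_{l\in J\setminus\{j\}}\psi(\xi_l)^2\;\chi(L)^2|S|^2\,d\xi,\label{eq:pl2}
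\end{align}
where
\[
S=\psi''(\xi_j)E(\omega)+2Na_j\psi'(\xi_j)\Delta E(\omega)+N^2a_j^2\psi(\xi_j)\Delta^2E(\omega).
\]

Fix $\xi$, and regard the integrands as polynomials in three independent variables
\[
y_1=L+\xi\cdot a-1,\qquad y_2=L-\xi\cdot a-1,\qquad y_3=a_j.
\]
These forms satisfy the hypothesis of Lemma \ref{lem:box}. On the whole cube $[-1,1]^3$ we have $0\le L\le2$, $|\omega|\le NL$ and $|a_j|\le1$. Lemma \ref{lem:cut} gives $\chi(L)L^l\le(32\rho)^l$ for all $l\le\nu$. Hence, for $\nu-2\le l\le\nu$,
\[
\chi(L)\,|\omega|^l/l!\le(32e\rho N/l)^l\le2^{-l}.
\]
Now $|E(\omega)-e^{\mathrm i\omega}|\le|\omega|^\nu/\nu!$ and $\Delta E=-\mathrm i(\mathrm i\omega)^{\nu-1}/(\nu-1)!$. So on the cube,
\[
\chi^2\,\big||E|^2-1\big|\le C2^{-\nu},\qquad\chi^2\,\big||S|^2-\psi''(\xi_j)^2\big|\le CN^42^{-\nu}.
\]
Apply Lemma \ref{lem:box} to $\chi^2(|E|^2-1)\ell$ and to $\chi^2(|S|^2-\psi''(\xi_j)^2)$, which have degree at most $C\nu/\sqrt\rho$. Integrating as in \eqref{eq:pl1} gives \eqref{eq:mass}. Integrating as in \eqref{eq:pl2} gives \eqref{eq:fourth} with $C_0\chi(L)^2$ in place of $C_0$. This suffices, because $1-\chi(L)^2\in\M_d$ by \eqref{eq:uni}.
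\end{proof}

\subsection{Order of the Converted Certificate}

We apply the kernel at a decreasing sequence of scales. At each scale we fix the signs that have become clear. If a large budget remains, constants majorize the other coordinates. Otherwise we pass to the next scale.

\begin{theorem}\label{thm:split}
For $m\ge1$ and $0<\eps\le\frac14$, there are polynomials $P_1,\dots,P_m$ with
\[
P_j\pm a_j\in\M_d,\qquad b+\eps-\sum_jP_j\in\M_d,\qquad d\le C\,\frac{m+\log(1/\eps)}{\sqrt\eps}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Fix an integer $I\ge1$. For $1\le i\le I$ put
\[
\rho_i=4^{-i},\qquad\tau_i=\frac{\rho_i}{8m},\qquad N_i=\frac{4^{(I-i)/3}}{\tau_i},\qquad\nu_i=\lceil C_1(\rho_iN_i+I)\rceil.
\]
Also put $\rho_{I+1}=\rho_I/4$ and $\eta=(\rho_I/(8m))^4$. Then $2m\tau_i=\rho_{i+1}$ and $\eta\le N_i^{-4}$. Let $\chi_i$ and $d_i\le C2^i\nu_i$ be the cutoff and degree in Lemma \ref{lem:kernel}. Since $\nu_i\ge C_1(m+I)$, a large absolute $C_1$ makes that lemma valid with this $\eta$ at every level, and gives $2^{1-\nu_i}\le\eta$.

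Define $\eps_{I+1}=\rho_{I+1}$ and
\[
\eps_i=(1+\eta)(\eps_{i+1}+\eta)+(m+1)\eta+2(C_0+1)\,m\tau_i^{-3}N_i^{-4}.
\]
We have $m\tau_i^{-3}N_i^{-4}=\frac18\rho_I4^{-(I-i)/3}$ and $I(m+3)\eta\le\rho_I$. Therefore $\eps_1\le C\rho_I$.

We prove the following claim by downward induction on $i$. For every partial sign vector there are polynomials $P_j$, $j\in J$, with
\begin{equation}\label{eq:claim}
P_j\pm\chi_i(L)^2a_j\in\M,\qquad\chi_i(L)^2L+\eps_i-\sum_{j\in J}P_j\in\M.
\end{equation}
We omit the degree subscript for now and count degrees at the end. The case $J=\emptyset$ is immediate, so let $J\ne\emptyset$.

\emph{Majorants for a fixed $z$.} Write $\tau=\tau_i$. For $z\in\R^J$ let $R_j=(a_j-z_j)^4/\tau^3$. Since $|y|\le1+y^4$ on $\R$,
\begin{equation}\label{eq:R}
\tau+R_j\pm(a_j-z_j)\quad\text{is SOS}.
\end{equation}
We construct polynomials $p_{j,z}$, piecewise polynomial in $z$, with
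\begin{equation}\label{eq:local}
p_{j,z}\pm a_j\in\M,\qquad F_z:=L+\eps_{i+1}+\eta+\sum_{j\in J}(2R_j-p_{j,z})\in\M.
\end{equation}
Let $\varsigma_j\in\{\pm1\}$ be the sign of $z_j$, with either choice at zero.

For $i=I$, take $p_{j,z}=\varsigma_ja_j+2\tau+2R_j$. Then $p_{j,z}-\varsigma_ja_j$ is SOS. By \eqref{eq:R}, so is
\[
p_{j,z}+\varsigma_ja_j=2\big(|z_j|+\tau+R_j+\varsigma_j(a_j-z_j)\big).
\]
Also $F_z\in\M$, because $L-\sum_{j\in J}\varsigma_ja_j$ is a generator and $2\tau|J|\le\eps_{I+1}$.

For $i<I$, extend the partial sign vector by assigning $\varsigma_j$ to each $j\in J$ with $|z_j|\ge\tau$. Let $J'$ and $L'$ be the new undecided set and budget. Let $P'_j$ be given by the claim at level $i+1$, and put $\bar\chi=\chi_{i+1}(L')$. Take
\[
p_{j,z}=\begin{cases}\varsigma_ja_j+2R_j,&j\in J\setminus J',\\ P'_j+(1-\bar\chi^2)(2\tau+R_j),&j\in J'.\end{cases}
\]
In the first case $p_{j,z}\pm a_j$ is SOS as before, now using $|z_j|\ge\tau$. In the second case,
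\[
p_{j,z}\pm a_j=(P'_j\pm\bar\chi^2a_j)+(1-\bar\chi^2)(2\tau+R_j\pm a_j).
\]
Here $1-\bar\chi^2\in\M$ by \eqref{eq:uni}, and the last factor is SOS by \eqref{eq:R} and $|z_j|<\tau$. So this polynomial lies in $\M$. Next,
\[
F_z=\Big[\bar\chi^2L'+\eps_{i+1}-\sum_{j\in J'}P'_j\Big]+\Big[\eta+(1-\bar\chi^2)(L'-2\tau|J'|)\Big]+(1+\bar\chi^2)\sum_{j\in J'}R_j.
\]
The first bracket lies in $\M$ by induction, and the last term is SOS. The second bracket is a univariate polynomial in $L'$. It is nonnegative on $[\rho_{i+1},2]$ because $2\tau|J'|\le\rho_{i+1}$. It is nonnegative on $[0,\rho_{i+1}]$ because there $1-\bar\chi^2\le2^{1-\nu_{i+1}}\le\eta$. By \eqref{eq:uni} it lies in $\M$, which proves \eqref{eq:local}.

\emph{Averaging over $z$.} With the kernel of level $i$, set $P_j=\eta+\int W_zp_{j,z}\,dz$. By \eqref{eq:mass} and \eqref{eq:local},
\[
P_j\pm\chi_i(L)^2a_j=\int W_z(p_{j,z}\pm a_j)\,dz+\big[\eta\mp(W-\chi_i(L)^2)a_j\big]\in\M.
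\]
The polynomial $\chi_i(L)^2L+\eps_i-\sum_{j\in J}P_j$ equals a nonnegative constant plus
\begin{multline*}
\int W_zF_z\,dz+\big[\eta-(W-\chi_i(L)^2)L\big]+(\eps_{i+1}+\eta)\big[1+\eta-W\big]\\
+\frac2{\tau^3}\sum_{j\in J}\Big[C_0N_i^{-4}+\eta-\int(a_j-z_j)^4W_z\,dz\Big].
\end{multline*}
Every term lies in $\M$, by \eqref{eq:local}, Lemma \ref{lem:kernel} and $1-\chi_i(L)^2\in\M$. This proves \eqref{eq:claim}.

\emph{Degree.} Level $i$ raises the certificate degree by at most $C(d_i+d_{i+1})$, where $d_{I+1}=0$. The final degree is therefore at most
\[
C\sum_{i=1}^I2^i\big(m4^{(I-i)/3}+I\big)\le C(m+I)2^I.
\]
Take $i=1$ and $s=0$ in \eqref{eq:claim}, so that $\chi_1\equiv1$ and $L=b$. Choosing $4^{-I}$ comparable to a small constant multiple of $\eps$ completes the proof.
\end{proof}

We can now bound the order that the split hierarchy needs.

\begin{theorem}\label{thm:convert}
Let $(v,w)$ be feasible for $V_r$ or $H_r$, and let $B>0$ satisfy $B+\Lf v\in Q_{2r}$. For $\delta>0$ put $\Gamma=\max\{4,BT/\delta\}$. Then $(v+\delta(1-t/T),\,w+\delta)$ is feasible for $D_k$ whenever
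\[
k\ge C\,r\,(m+\log\Gamma)\sqrt\Gamma.
\]
In particular, the optimal value of $D_k$ is then at most $\int_Xw\,d\lambda+\delta\lambda(X)$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:order}, the pair is feasible for $V_r$. The substitution $a=\Lg v/B$, $b=-\Lf v/B$ sends every generator of $\M_d$ into $Q_{2r}$. It sends $a_j$ and $b$, which are linear combinations of generators, to polynomials of degree at most $2r$. Hence it maps $\M_d$ into $Q_{2rd}$.

Take $P_j$ from Theorem \ref{thm:split} with $\eps=1/\Gamma$, and set $p_j=BP_j(a,b)$. Then $p_j\pm[\Lg v]_j$ and $-\Lf v+B\eps-\sum_jp_j$ lie in $Q_{2rd}$. The new test function has the same $\Lg v$, and it increases $-\Lf v$ by $\delta/T\ge B\eps$. The constraints \eqref{eq:common} are preserved.
\end{proof}

\begin{remark}
A suitable $B$ always exists when $h_X$ includes a ball constraint, as in \cite{MVTT}, since $1$ is then an interior point of $Q_{2r}$. The next section shows that the dependence on $B$ cannot be removed.
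\end{remark}

\section{Examples}\label{sec:examples}

Both families of examples are instances of \eqref{eq:hover}. The following lemma reduces each to one variable. We write $x_{-j}$ for $x$ without its $j$-th coordinate.

\begin{lemma}\label{lem:avg}
Let $\alpha$ be a symmetric, finitely supported probability measure on $[-\varrho,\varrho]$, and let $\mathcal E\subset\R^{m-1}$ satisfy $\alpha^{\otimes(m-1)}(\mathcal E)\ge\frac12$. Let
\[
\mathcal S=\{x\in\R^m:\ |x_j|\le\varrho\text{ and }x_{-j}\in\mathcal E\text{ for some }j\}.
\]
Suppose that polynomials of degree at most $d$ satisfy $p_j\ge|x_j|$ and $\sum_jp_j\le A$ on $\mathcal S$. Then there is an even polynomial $P$ of degree at most $d$ with
\[
|s|\le P(s)\le A\quad\text{on }[-\varrho,\varrho],\qquad\int P\,d\alpha\le2A/m.
\]
\end{lemma}

\begin{proof}
Average $p_j$, with $x_j=s$ fixed, over $x_{-j}$ drawn from $\alpha^{\otimes(m-1)}$ conditioned on $\mathcal E$. Then average over $j$ and take the even part. The pointwise bounds are inherited. Since each $p_j$ is nonnegative on $\mathcal S$, we have $\int P\,d\alpha\le\frac2m\int_{\mathcal S}\sum_jp_j\,d\alpha^{\otimes m}\le2A/m$.
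\end{proof}

\subsection{A Bilinear System on a Polytope}

\begin{lemma}\label{lem:ball}
Let $m\ge2$. If polynomials of degree at most $d$ satisfy $p_j\ge|x_j|$ and $\sum_jp_j\le\frac32$ on $\{\|x\|_1\le1\}$, then $d>\max\{1,m/1000\}$.
\end{lemma}

\begin{proof}
An affine $p_j$ has $p_j(0)\ge1$, as one sees by averaging its values at two opposite vertices. Hence $d\ge2$. Let $D\in\{d,d+1\}$ be odd. Since $D\le3d/2$, it suffices to prove $D\ge m/624$, and we may assume $D<m/24$.

Put $s_0=12/m$ and $t_i=\frac12\cos(i\pi/D)$ for $0\le i<D/2$. Then $s_0<1/(2D)\le t_i$. For every odd polynomial $G$ of degree at most $D$, Lagrange interpolation gives
\[
G(s_0)=\sum_i\omega_iG(t_i),\qquad\omega_i=\frac{s_0}{t_i}\prod_{l\ne i}\frac{s_0^2-t_l^2}{t_i^2-t_l^2}.
\]
The $\omega_i$ alternate in sign. Taking $G(s)=\mathsf T_D(2s)$ therefore shows that
\[
\Omega:=\sum_i|\omega_i|=|\mathsf T_D(2s_0)|\le2Ds_0=24D/m.
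\]

Let $\alpha$ give mass $|\omega_i|/(8m\Omega t_i)$ to each of $\pm t_i$. These masses total at most $D/(2m)\le\frac12$, and we place the rest at zero. Since $\int|s|\,d\alpha=1/(4m)$, the set $\mathcal E=\{\|\cdot\|_1\le\frac12\}$ has probability at least $\frac12$. Lemma \ref{lem:avg} with $\varrho=\frac12$ gives an even $P\ge|s|$ with $\int P\,d\alpha\le3/m$. In particular $P(0)\le s_0/2$. For $G(s)=(P(s)-P(0))/s$ we obtain
\[
\frac12\le G(s_0)\le\sum_i|\omega_i|\,\frac{P(t_i)+P(0)}{t_i}\le4m\Omega\int P\,d\alpha+\Omega\le13\,\Omega\le\frac{312D}m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cone}
For $m\ge2$ and $0<\eps\le\frac14$, every $\eps$-splitting of $(a,b)$ on $K_m$ has degree $d\ge cm/\sqrt\eps$.
\end{lemma}

\begin{proof}
Put $\vartheta=d\sqrt\eps$ and $D=\max\{1,\lfloor m/1000\rfloor\}\ge m/2000$. Suppose that $\vartheta\le c_0D$, where $c_0$ is a small absolute constant. For $\|x\|_1\le1$, consider the polynomial
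\[
G(b)=\big(p_j(bx,b)-p_j(0,0)\big)/b.
\]
Both values of $p_j$ lie in $[0,b+\eps]$, so $|G|\le2$ on $[\eps,1]$. Chebyshev's bound gives
\[
|G|\le2\Big(\frac{1+\sqrt\eps}{1-\sqrt\eps}\Big)^d\le2e^{3\vartheta}\qquad\text{on }[0,1].
\]
By the Markov inequalities, the coefficient of $b^l$ in $G$ is at most $2e^{3\vartheta}(2d)^{2l}/(2l)!$ in absolute value. This coefficient is the homogeneous part of $p_j$ of degree $l+1$, evaluated at $(x,1)$.

Let $\hat p_j$ consist of the terms of $p_j$ of degree at most $D$. At the point $(4\eps x,4\eps)$,
\[
\frac{|p_j-\hat p_j|}{4\eps}\le2e^{3\vartheta}\sum_{l\ge D}\frac{(4\vartheta)^{2l}}{(2l)!}\le4\big(e^{3c_0}(2ec_0)^2\big)^D\le\frac1{16000D}\le\frac1{8m}.
\]
The polynomials $\hat p_j(4\eps x,4\eps)/(4\eps)+1/(8m)$ therefore majorize $|x_j|$ on the $\ell_1$ ball. Their sum there is at most $\frac54+\frac14$, and their degree is at most $D$. This contradicts Lemma \ref{lem:ball}.
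\end{proof}

\begin{theorem}\label{thm:sharp}
For every $m\ge2$ and $B\ge8$, there is a system with $m+2$ states, $2m+1$ inputs, affine $f$ and $g$, a polytope $X=X_T$, and $T=2$, such that:
\begin{enumerate}
\item $V_1$ has a feasible pair with $w=0$ and $B+\Lf v\in Q_2$;
\item every optimal solution of $D_k$ has $w\equiv1$ when $k\le cm\sqrt B$.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:hover} take $x=(a,b)$, $K=K_m$ described by the generators of $\M_1$, and $\beta=B$. The first claim follows from \eqref{eq:v0}. The second follows from Lemma \ref{lem:cone} with $\eps=2/B$ and from Theorem \ref{thm:embed}, with $M$ chosen for the largest $k$ in question.
\end{proof}

By Theorem \ref{thm:convert} with $\delta=\frac12$, the value of $D_k$ for this system is at most $\lambda(X)/2$ once $k\ge C(m+\log B)\sqrt B$. So when $\log B=O(m)$, the first informative order is $\Theta(m\sqrt B)$. Taking $m=2$ shows that the loss of order is already unbounded among systems with four states and five inputs.

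\subsection{A Polynomial System on a Box}

The polytope above has exponentially many facets, and $V_1$ has exponentially many constraints. In the next family, both the system and the successful SDP have polynomial size.

\begin{theorem}\label{thm:sep}
For every $\gamma\in(0,1)$ there is an integer $r$ with the following property. For all sufficiently large $m$, there is a system with $m+1$ states, $2m$ inputs, a box $X=X_T$, and $T=2$, such that:
\begin{enumerate}
\item the data have degree at most $2r$ and rational coefficients of $O_\gamma(\log m)$ bits;
\item $H_r$ has a feasible pair with $w=0$;
\item every optimal solution of $D_k$ has $w\equiv1$ when $k\le m^{1-\gamma}$.
\end{enumerate}
With one more state, one more input and one more polynomial state constraint, the pair in the second claim can also be chosen with $\Lf v=-4$.
\end{theorem}

\begin{proof}
Fix an integer $q\ge3/\gamma$, and put
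\[
R=q(4q+2),\qquad\Lambda=\lceil(2+4q^2)m^{1/q}\rceil.
\]
Let $N$ be an integer with $2q\le N\le m/2$, to be chosen below. Let $\alpha$ give mass $N/(2qm)$ to each point $\pm i/N$ with $1\le i\le q$, and the remaining mass to zero. Let $\mathcal E$ consist of the vectors in $(\operatorname{supp}\alpha)^{m-1}$ with at most $2N$ nonzero entries. The expected number of nonzero entries is at most $N$, so $\mathcal E$ has probability at least $\frac12$. Define $\mathcal S$ as in Lemma \ref{lem:avg} with $\varrho=1$.

\emph{Step 1: majorants on $\mathcal S$ have high degree.} Suppose that polynomials of degree at most $d$ satisfy $p_j\ge|x_j|$ and $\sum_jp_j\le3\Lambda$ on $\mathcal S$. Lemma \ref{lem:avg} gives an even $P$ with $|s|\le P\le3\Lambda$ on $[-1,1]$ and
\[
P(0)\le12\Lambda/m,\qquad P(i/N)\le12q\Lambda/N\quad(|i|\le q).
\]
Let $\Pi$ be the polynomial of degree at most $2q$ that interpolates $P$ at these nodes. It is even, so the Lagrange formula bounds $|\Pi(s)-\Pi(0)|$ by $O_q(\Lambda Ns^2)$ for $|s|\le1/N$. Since $P'(0)=\Pi'(0)=0$, the Hermite remainder formula gives, for the same $s$,
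\[
P(s)-\Pi(s)=\frac{P^{(2q+2)}(\zeta)}{(2q+2)!}\,s^2\prod_{i=1}^q\Big(s^2-\frac{i^2}{N^2}\Big)\qquad\text{for some }|\zeta|\le\tfrac12.
\]
By Bernstein's inequality there is $C_q\ge1$, depending only on $q$, such that
\begin{equation}\label{eq:flat}
P(s)-P(0)\le C_q\Lambda s^2\big(N+d^{2q+2}N^{-2q}\big)\qquad(|s|\le1/N).
\end{equation}

Now choose $N=\lfloor m/(96C_q\Lambda^2)\rfloor$. This has order $m^{1-2/q}$, so it is admissible for large $m$. At $s=24\Lambda/m\le1/N$, the left side of \eqref{eq:flat} is at least $s/2$. It follows that $2N\le N+d^{2q+2}N^{-2q}$. Hence, for large $m$,
\begin{equation}\label{eq:high}
d\ge N^{1-1/(2q+2)}>2m^{1-3/q}\ge2m^{1-\gamma}.
\end{equation}

\emph{Step 2: a lifted certificate of bounded degree.} Define
\[
\phi(s)=\frac1m+2Ns^2+ms^2\prod_{i=1}^q\Big(1-\frac{N^2s^2}{i^2}\Big)^2.
\]
Then $\phi(s)\ge|s|$ on $\R$. For $|s|\ge1/(2N)$, the second term suffices. For smaller $|s|$, the product of squares is at least $(1-\pi^2/24)^2>\frac14$, and $1/m+ms^2/4\ge|s|$.

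Set $\phi_l(s)=s^l$ for even $l$, and $\phi_l(s)=s^{l-1}\phi(s)$ for odd $l$. Each $\phi_l\pm s^l$ is nonnegative, and hence SOS. For multi-indices $\kappa$, put
\[
\Phi_\kappa(x)=\prod_i\phi_{\kappa_i}(x_i),\qquad\Phi=\sum_{|\kappa|=R}\binom R\kappa\Phi_\kappa.
\]
The identity
\begin{equation}\label{eq:prod}
2(F_1F_2\pm G_1G_2)=(F_1+G_1)(F_2\pm G_2)+(F_1-G_1)(F_2\mp G_2)
\end{equation}
shows inductively that $\Phi_\kappa\pm x^\kappa$ is SOS. By \eqref{eq:id}, $1\pm u^\kappa\in Q_{2R}(1-u_1^2,\dots,1-u_m^2)$. Apply \eqref{eq:prod} once more to $\Phi_\kappa\cdot1-x^\kappa u^\kappa$, and sum with the multinomial weights. This gives
\begin{equation}\label{eq:lift}
\Phi(x)-(u\cdot x)^R\in Q_{R(4q+4)}(1-u_1^2,\dots,1-u_m^2).
\end{equation}

Let $x\in\mathcal S$, with $x_{-j}\in\mathcal E$. The third term of $\phi$ vanishes on the support of $\alpha$, so $\sum_{i\ne j}\phi(x_i)\le1+4q^2$. For $i\neq j$ we use $\phi_l\le\phi^l$. For the remaining coordinate we use
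\[
\phi_l(x_j)\le1+2N+mN^{4q}\le m^{4q+2},
\]
which holds for every $l$. This large factor thus occurs only once in each term, and
\begin{equation}\label{eq:Phi}
\Phi\le m^{4q+2}(2+4q^2)^R\le\Lambda^R\qquad\text{on }\mathcal S.
\end{equation}

\emph{Step 3: the systems.} Take
\[
K=[-1,1]^m,\qquad a=x/\Lambda,\qquad b=1+\Phi/\Lambda^R.
\]
Then
\[
b-u\cdot a=\big[1+(u\cdot a)^R-u\cdot a\big]+\Lambda^{-R}\big[\Phi-(u\cdot x)^R\big].
\]
The first bracket is SOS because $R$ is even, and the second is certified by \eqref{eq:lift}. In particular $\|a\|_1\le b$. By \eqref{eq:v0}, the pair $(v_0,0)$ is feasible for $H_r$ with $2r=R(4q+5)$.

By \eqref{eq:Phi}, $b\le2$ on $\mathcal S$. A $1$-splitting multiplied by $\Lambda$ therefore satisfies the hypothesis of Step 1, so its degree obeys \eqref{eq:high}. Theorem \ref{thm:embed}, with $\beta=2$ and $k=\lfloor m^{1-\gamma}\rfloor$, proves the third claim. The coefficients of $a$ and $b$ have numerators and denominators bounded by $m^{O_q(1)}$, and $M$ can be taken to be an integer of that size. This proves the first claim.

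For the last assertion, add a coordinate $x_0$ and take
\[
K=\{(x_0,x)\in[-1,1]^{m+1}:\Lambda^R-x_0^R\Phi(x)\ge0\},\qquad a=x_0x/\Lambda,\qquad b=2.
\]
This set has nonempty interior. Any two of its points are joined through $\{x_0=0\}$ by a path of length at most $4$. It contains $\{1\}\times\mathcal S$, so the lower bound applies as before. The lifted certificate is
\[
2-u\cdot a=\big[1+(u\cdot a)^R-u\cdot a\big]+\frac{x_0^R}{\Lambda^R}\big[\Phi-(u\cdot x)^R\big]+\frac{\Lambda^R-x_0^R\Phi}{\Lambda^R},
\]
and $\Lf v_0=-\beta b=-4$.
\end{proof}

For these systems, $H_r$ has size $m^{O_\gamma(1)}$. The first informative $D_k$ has $k>m^{1-\gamma}$. Written in the full monomial basis, as in \cite{MVTT}, it has Gram matrices with at least $\binom{m+2+k}k\ge2^{m^{1-\gamma}}$ rows. The variant with $\Lf v=-4$ shows that the exponent of $m$ in Theorem \ref{thm:convert} cannot be lowered, even for lifted certificates with $r$ and $\Gamma$ bounded.

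\section{Conclusion}

Representing each input by its own measure costs nothing for a single input. For $m$ inputs, it multiplies the order of a certificate by at most $O((m+\log\Gamma)\sqrt\Gamma)$, up to the additive error of Theorem \ref{thm:convert}. For vertex certificates this bound is sharp in the worst case when $\log\Gamma=O(m)$. For lifted certificates its exponent of $m$ is sharp. Consequently, the formulation that is smaller at each order can be far larger at the first order that gives any information.

Our examples are worst-case constructions, and they say nothing about the loss on typical robot models. We have not determined whether the term $\log\Gamma$ is needed, whether $\sqrt\Gamma$ is optimal for lifted certificates, or whether the loss of order for the BRS is unbounded with two, three or four inputs.

\end{document}
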